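\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DL}{D_{\mathrm{L}}}
\newcommand{\DU}{D_{\mathrm{U}}}
\newcommand{\Cinit}{C^{\mathrm{init}}}
\newcommand{\Calg}{C^{\mathrm{alg}}}
\newcommand{\Csafe}{\mathcal{C}^{\theta^*}_{\mathrm{all}}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Safe Online Reinforcement Learning in the Linear Quadratic Regulator: A Short Proof of $\sqrt{T}$-Regret for All Baselines}
\author{Claude}
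\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm that runs on a physical system has to respect safety constraints before it knows how the system behaves. Schiffer and Janson studied this problem for the one-dimensional Linear Quadratic Regulator with constraints on the expected position. Their main theorem gives a safe algorithm with $\tilde O_T(\sqrt T)$ regret against any sufficiently regular class of non-linear controllers, provided that the noise has large support. We give a short, self-contained proof of this theorem. The original argument shows that the dynamics can be estimated at rate $1/\sqrt t$. Ours needs no rate of estimation: we plan optimistically and charge each safety correction to the uncertainty about the control that was actually used. The proof uses neither the regularity of the baseline nor the large support. It therefore gives $\tilde O_T(\sqrt T)$ regret against the best of \emph{all} safe controllers, which answers a question of Schiffer and Janson.
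\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Safety constraints make uncertainty expensive in online reinforcement learning (RL). A learner who is unsure of the effect of an action must leave a margin between itself and the edge of the safe region, and it pays for that margin whenever the best action lies on the edge. The Linear Quadratic Regulator (LQR) with unknown dynamics is a natural model in which to measure this price. Without constraints, $\tilde O_T(\sqrt T)$ regret over $T$ steps has been known since \citet{abbasi2011regret}. The question is whether the margin forces a worse rate.

\subsection{Setting and Motivation}

We work in the model of \citet{schiffer2024}. Positions and controls are scalars, and at every step the expected next position must lie in a given interval. Linear controllers can be far from optimal under such a constraint, so Schiffer and Janson measure regret against general classes of non-linear controllers. Their main result, Theorem 1 of that paper, is that $\tilde O_T(\sqrt T)$ regret can be achieved safely if the class satisfies five structural and regularity assumptions and the noise has large support.

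Their proof occupies five appendices and some thirty lemmas. One reason is that it bounds the safety margin by the error in the estimated dynamics, so both unknown parameters must be learned at rate $1/\sqrt t$. This calls for a randomized warm-up, a count of visits to the boundary, and anti-concentration bounds for dependent sums. A second reason is that it compares costs by perturbing entire trajectories of a non-linear controller. Our aim is to remove both steps.

\subsection{Our Contribution}

We give a short proof of a statement that contains the theorem of Schiffer and Janson. The table compares the results for this model, all of which concern subgaussian noise.

\begin{center}
\small
\begin{tabular}{@{}llll@{}}
\toprule
 & Regret Rate & Regret Baseline & Noise Support\\
\midrule
\citet{schiffer2024}, Thm.~1 & $\tilde O_T(\sqrt T)$ & Any regular class & Large\\
\citet{schiffer2024}, Thm.~2 & $\tilde O_T(T^{2/3})$ & Any regular class & Any\\
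\citet{schiffer2026} & $\tilde O_T(\sqrt T)$ & Truncated linear & Any\\
Theorem~\ref{thm:main} below & $\tilde O_T(\sqrt T)$ & All safe controllers & Any\\
\bottomrule
\end{tabular}
\end{center}

The proof rests on two observations. First, the largest baseline is the easiest one to analyze. If the expected next position is taken as the decision variable, then the set of safe decisions is the same at every position. The optimal value function is therefore locally Lipschitz with a constant independent of the horizon (Lemma~\ref{lem:lip}). This fact replaces the regularity assumptions, and one telescoping identity replaces the trajectory comparisons.

Second, the correction that makes a planned control safe is bounded by the uncertainty in predicting the outcome of the \emph{corrected} control (Lemma~\ref{lem:correction}). The algorithm then observes that outcome. By a standard determinant argument, such uncertainties sum to $\tilde O_T(\sqrt T)$ whether or not the parameters are ever identified. This removes the warm-up and all lower bounds on exploration.

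\subsection{Related Work}

Learning the constrained LQR was studied by \citet{dean2019} and \citet{li2021}. The latter obtain $\tilde O_T(T^{2/3})$ regret against safe linear controllers in any dimension, for bounded noise. The works closest to this one are \citet{schiffer2024} and its sequel \citep{schiffer2026}. The sequel removes the support condition for the class of truncated linear controllers. It builds on the first paper and adds a separate analysis for small noise. We know of no earlier simplification of the first paper's proof. We take from that paper the model and the device of clipping a control to the interval that is safe for all plausible dynamics.

The learning tools we use are well known. Optimistic planning over a least-squares confidence set, analyzed through the Bellman equation, is the method of \citet{abbasi2011regret}. Lemma~\ref{lem:confidence} is the confidence bound of \citet{abbasi2011improved}. Lemma~\ref{lem:widths} is the elliptical potential argument (see \citealp{dani2008}), applied one episode at a time as in \citet{kakade2020}. We include proofs of both.

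Choosing an optimistic action and then moving it into a pessimistic safe set is the idea behind the safe linear bandit algorithm of \citet{hutchinson2024}, and Lemma~\ref{lem:correction} adapts that idea to clipping. \citet{hutchinson2026} apply it to the multidimensional LQR with Gaussian noise and chance constraints. They obtain $\tilde O_T(\sqrt T)$ regret against linear controllers by analyzing state covariances, a result that does not cover the constraints or baselines considered here. Falling back on a known strictly safe policy while uncertainty is high is also familiar from constrained Markov decision processes \citep{liu2021,kitamura2025}. What we add is that, once Lemma~\ref{lem:lip} is available, these tools handle every non-linear baseline on a single trajectory.

\section{Preliminaries}

This section restates the problem of \citet{schiffer2024}. Assumptions~\ref{as:box}--\ref{as:spec} are theirs and carry the same numbers.

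\subsection{Problem Dynamics}

The position starts at $x_0=0$ and evolves as
\[
 x_{t+1}=a^*x_t+b^*u_t+w_t,\qquad 0\le t<T.
\]
Here $u_t\in\R$ is the control, $\theta^*=(a^*,b^*)$ is unknown, and the noise variables $W=(w_t)_{t<T}$ are i.i.d.\ from a known distribution $\mathcal D$ with distribution function $F_{\mathcal D}$. A controller $C$ selects $u_t$ from $(x_0,u_0,\dots,x_t)$, possibly using randomness independent of $W$. For known $q,r>0$, its total cost is
\[
 \mathrm{Cost}(C)=qx_T^2+\sum_{t=0}^{T-1}\left(qx_t^2+ru_t^2\right).
\]

\subsection{Constraints}

We are given an interval $D=[\DL,\DU]$, which may depend on $T$.

\begin{definition}
The control $u_t$ is \emph{safe} if $a^*x_t+b^*u_t\in D$. A controller is \emph{safe} on the event that all of $u_0,\dots,u_{T-1}$ are safe.
\end{definition}

\subsection{Initial Uncertainty Assumptions}

The learner starts with a box containing the dynamics and one controller that is safe with a small margin. Write $w_-=F_{\mathcal D}^{-1}(T^{-4})$ and $w_+=F_{\mathcal D}^{-1}(1-T^{-4})$, and let $X=[\DL+w_-,\,\DU+w_+]$.

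\begin{assum}\label{as:box}
The dynamics $\theta^*$ lie in a known box $\Theta=[\underline a,\bar a]\times[\underline b,\bar b]$ with $\underline a,\underline b>0$.
\end{assum}

\begin{assum}\label{as:init}
A known controller $\Cinit$ satisfies
\[
 \DL+\frac{b^*}{\log T}\le a^*x+b^*\Cinit(x)\le \DU-\frac{b^*}{\log T}\qquad\text{for all }x\in X.
\]
\end{assum}

\subsection{Problem Statement}

\begin{assum}\label{as:spec}
The distribution $\mathcal D$ has mean $0$, variance $1$ and a bounded density, and for some $\alpha>0$ it satisfies $\E e^{\gamma w}\le e^{\gamma^2\alpha^2/2}$ for all $\gamma\in\R$. Moreover, $-\log^2T\le\DL<0<\DU\le\log^2T$ and $\DU-\DL\ge1/\log T$.
\end{assum}

A \emph{baseline} $\mathcal C^{\theta^*}$ is a nonempty class of controllers, each of which is safe with probability $1$ under $\theta^*$. The \emph{regret} of an algorithm $\Calg$ with respect to it is the random variable
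\[
 \mathrm{Cost}(\Calg)-\inf_{C\in\mathcal C^{\theta^*}}\E\,\mathrm{Cost}(C).
\]

\begin{problem}[Safe LQR Learning]\label{prob}
Under Assumptions~\ref{as:box}--\ref{as:spec}, and given baselines $\{\mathcal C^\theta\}_{\theta\in\Theta}$, find an algorithm that has small regret with respect to $\mathcal C^{\theta^*}$ and is safe with probability $1-o_T(1/T)$, uniformly in $\theta^*$.
\end{problem}

\subsection{Notation}

Throughout, $L=\log^2T$, $n=\lfloor\sqrt T\rfloor$, and $T$ is sufficiently large. The threshold for $T$ and the constants in $O_T(\cdot)$ depend only on $q,r,\Theta,\mathcal D$, and $\tilde O_T(\cdot)$ also hides powers of $\log T$. Since $\mathcal D$ is centered, non-degenerate and subgaussian, for large $T$ we have
\begin{equation}\label{eq:quantile}
 -L\le w_-\le0\le w_+\le L,\qquad\text{and so}\qquad 0\in X\subseteq[-2L,2L].
\end{equation}
We treat $\theta=(a,b)$ and $z_t=(x_t,u_t)$ as column vectors and write $\norm{z}_G=(z^\top Gz)^{1/2}$. The symbol $\E_w$ averages over a fresh sample $w\sim\mathcal D$ with everything else held fixed.

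\section{Theoretical Results}

\subsection{Regret Rates for General Baselines}

\citet{schiffer2024} make six further assumptions. Their Assumptions 4--8 say that the baseline is a one-parameter family of truncated stationary controllers whose costs obey two Lipschitz conditions. Their Assumption 9 is the large support condition on the noise. We use none of these. Instead we compete with the class $\Csafe$ of all controllers that are safe with probability $1$, including randomized and history-dependent ones. Let
\[
 \OPT=\inf_{C\in\Csafe}\E\,\mathrm{Cost}(C).
\]

This class can be studied by dynamic programming. Under dynamics $\theta=(a,b)\in\Theta$, choosing a safe control at $x$ amounts to choosing an expected next position $m\in D$ and using the control $(m-ax)/b$. Accordingly, set $V_0^\theta=0$ and
\begin{equation}\label{eq:bellman}
 V_k^\theta(x)=\min_{m\in D}\left\{qx^2+r\Big(\frac{m-ax}{b}\Big)^2+\E_wV_{k-1}^\theta(m+w)\right\},\qquad k\ge1.
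\end{equation}
By induction and dominated convergence, each $V_k^\theta(x)$ is continuous in $(\theta,x)$ and grows at most quadratically in $x$, uniformly over $\Theta$. In particular the minimum is attained.

\begin{lemma}\label{lem:lip}
Uniformly over $k\ge0$, $\theta\in\Theta$ and $x,y\in\R$,
\[
 |V_k^\theta(x)-V_k^\theta(y)|\le O_T(L+|x|+|y|)\cdot|x-y|.
\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. For $k\ge 1$, neither the set $D$ nor the last term in \eqref{eq:bellman} depends on $x$. For each $m\in D$, the expressions in braces at $x$ and at $y$ differ by
\[
 (x-y)\left[q(x+y)+\frac{ra}{b^2}\big(a(x+y)-2m\big)\right].
\]
Since $|m|\le L$, this obeys the stated bound for every $m$. Hence so does the difference of the minima.
\end{proof}

\subsection{Theorems}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:box}--\ref{as:spec}, with probability $1-O_T(T^{-2})$, Algorithm~\ref{alg} is safe and
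\[
 \mathrm{Cost}(\Calg)\le\OPT+O_T\big(\sqrt T\log^8T\big).
\]
\end{thm}

\begin{cor}\label{cor}
In the setting of Problem~\ref{prob}, for any baselines $\{\mathcal C^\theta\}_{\theta\in\Theta}$, there is an algorithm that, with probability $1-o_T(1/T)$ uniformly in $\theta^*$, is safe and has regret $\tilde O_T(\sqrt T)$ with respect to $\mathcal C^{\theta^*}$.
\end{cor}

\begin{proof}
Every baseline is a subset of $\Csafe$, so its best expected cost is at least $\OPT$. The constants in Theorem~\ref{thm:main} do not depend on $\theta^*$.
\end{proof}

Theorem 1 of \citet{schiffer2024} is Corollary~\ref{cor} with their Assumptions 4--9 added as hypotheses. Their Theorem 2 and the main theorem of \citet{schiffer2026} follow as well. These theorems assert the existence of an algorithm, and the algorithm we exhibit differs from theirs. It plans with the most favorable plausible dynamics and does not consult the baseline.

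\section{Proof of Main Result}

Divide the first $n^2$ steps into $n$ rounds $I_s=\{sn,\dots,(s+1)n-1\}$, $0\le s<n$. For $0\le s\le n$, define
\[
 G_s=I+\sum_{t<sn}z_tz_t^\top,\qquad
 \hat\theta_s=G_s^{-1}\sum_{t<sn}z_tx_{t+1},
\]
\[
 \beta_s=\alpha\sqrt{\log\det G_s+6\log T}+\sqrt{\bar a^2+\bar b^2}.
\]

\begin{algorithm}[H]
\caption{Optimistic Safe LQR}\label{alg}
\begin{algorithmic}[1]
\Require $D,\mathcal D,\Theta,\Cinit,T,q,r$
\For{$s\gets0$ to $n-1$}
 \State $\Theta_s\gets\{\theta\in\Theta:\norm{\theta-\hat\theta_s}_{G_s}\le\beta_s\}$, or $\Theta$ if this set is empty
 \State $\theta_s=(a_s,b_s)\gets$ a minimizer of $V_n^\theta(0)$ over $\theta\in\Theta_s$
 \For{$t\in I_s$, with $k=(s+1)n-t$ steps left in the round}
  \State $m_t\gets$ a minimizer in the formula \eqref{eq:bellman} for $V_k^{\theta_s}(x_t)$
  \State $v_t\gets(m_t-a_sx_t)/b_s$ \Comment{Planned control}
  \State $U_t\gets\{u:ax_t+bu\in D\text{ for all }(a,b)\in\Theta_s\}$
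  \State Use $u_t=$ the point of $U_t$ nearest to $v_t$, or $u_t=\Cinit(x_t)$ if $U_t=\emptyset$
 \EndFor
\EndFor
\State Use $u_t=\Cinit(x_t)$ for $n^2\le t<T$
\end{algorithmic}
\end{algorithm}

Both minimizations are of continuous functions over compact sets, and we break ties lexicographically. Everything chosen up to and including $u_t$ is then measurable with respect to $\mathcal F_t=\sigma(w_0,\dots,w_{t-1})$.

\subsection{Safety of Algorithm~\ref{alg}}

We begin with the usual least-squares bound, proved in Appendix~\ref{app:confidence}.

\begin{lemma}\label{lem:confidence}
For each $s$, we have $\norm{\theta^*-\hat\theta_s}_{G_s}\le\beta_s$ with probability at least $1-T^{-3}$.
\end{lemma}

Let $E$ be the event that this bound holds for all $s<n$ and that $w_t\in[w_-,w_+]$ for all $t<T$. A union bound gives $\P(E)\ge1-(n+2)T^{-3}\ge1-T^{-2}$. On $E$, every $\Theta_s$ contains $\theta^*$.

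\begin{lemma}\label{lem:safe}
On $E$, every control is safe, every position lies in $X$, and all of $|x_t|$, $|u_t|$ and $|v_t|$ are $O_T(L)$.
\end{lemma}

\begin{proof}
By \eqref{eq:quantile}, $x_0\in X$. Suppose that $x_t\in X$. Either $u_t\in U_t$, which is safe because $\theta^*\in\Theta_s$, or $u_t=\Cinit(x_t)$, which is safe by Assumption~\ref{as:init}. Therefore $x_{t+1}\in D+[w_-,w_+]=X$, completing the induction. Finally, $|x_t|\le2L$, and both $a^*x_t+b^*u_t$ and $a_sx_t+b_sv_t$ lie in $[-L,L]$. Hence $|u_t|,|v_t|\le(1+2\bar a)L/\underline b$.
\end{proof}

\subsection{Regret of Algorithm~\ref{alg}}

Take $t\in I_s$ and $k=(s+1)n-t$, and abbreviate $h_t=V_{k-1}^{\theta_s}$. The choice of $m_t$ means that $V_k^{\theta_s}(x_t)=qx_t^2+rv_t^2+\E_wh_t(m_t+w)$. Rearranging gives the identity
\[
 qx_t^2+ru_t^2=V_k^{\theta_s}(x_t)-V_{k-1}^{\theta_s}(x_{t+1})+\xi_t+\Delta_t,
\]
where
\begin{align*}
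 \xi_t&=h_t(m_t+w_t)-\E_wh_t(m_t+w),\\
 \Delta_t&=r(u_t^2-v_t^2)+h_t(x_{t+1})-h_t(m_t+w_t).
\end{align*}
The value terms telescope within each round, and $V_0^{\theta_s}=0$. Writing $R_0$ for the cost incurred from time $n^2$ onward, including $qx_T^2$, we obtain
\begin{equation}\label{eq:decomp}
 \mathrm{Cost}(\Calg)-\OPT
 =R_0+\underbrace{\sum_{s<n}V_n^{\theta_s}(x_{sn})-\OPT}_{R_1}
 +\underbrace{\sum_{t<n^2}\xi_t}_{R_2}
 +\underbrace{\sum_{t<n^2}\Delta_t}_{R_3}.
\end{equation}
Since $T-n^2\le2n$, Lemma~\ref{lem:safe} gives $R_0=O_T(nL^2)$ on $E$. We bound the other three terms in turn.

\paragraph{Regret from planning in rounds}
Let $x'_t$ and $u'_t$ be the positions and controls of any $C\in\Csafe$. Then $m'_t=a^*x'_t+b^*u'_t$ lies in $D$ almost surely and is independent of $w_t$. In particular $\E(x'_t)^2\le L^2+1$ for all $t$, so the expectations below are finite. Taking $m=m'_t$ in \eqref{eq:bellman} gives
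\[
 \E V_k^{\theta^*}(x'_t)\le\E\big[q(x'_t)^2+r(u'_t)^2\big]+\E V_{k-1}^{\theta^*}(x'_{t+1}).
\]
Summing over $t\in I_s$ shows that the expected cost of $C$ in round $s$ is at least $\E V_n^{\theta^*}(x'_{sn})$. By Lemma~\ref{lem:lip}, this is at least $V_n^{\theta^*}(0)-O_T(L^2)$. Costs are nonnegative, so
\[
 \OPT\ge nV_n^{\theta^*}(0)-O_T(nL^2).
\]
For the algorithm, on $E$ we have $|x_{sn}|\le2L$ and $\theta^*\in\Theta_s$. Lemma~\ref{lem:lip} and the choice of $\theta_s$ give
\[
 V_n^{\theta_s}(x_{sn})\le V_n^{\theta_s}(0)+O_T(L^2)\le V_n^{\theta^*}(0)+O_T(L^2).
\]
Hence $R_1\le O_T(nL^2)$ on $E$.

\paragraph{Regret from deviation from expectation}
This step does not involve $E$. Both $h_t$ and $m_t$ are determined by $\mathcal F_t$, so $\E[\xi_t\mid\mathcal F_t]=0$. Since $|m_t|\le L$ always, Lemma~\ref{lem:lip} gives
\[
 |\xi_t|\le O_T(1)\cdot\E_w\big[(3L+|w_t|+|w|)(|w_t|+|w|)\big]\le cL(1+w_t^2)
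\]
for a constant $c$. Put $Y_t=\xi_t/(cL\sqrt T)$. From $e^y\le1+y+y^2e^{|y|}$ we get
\[
 \E[e^{Y_t}\mid\mathcal F_t]\le1+\frac1T\,\E_w\Big[(1+w^2)^2e^{(1+w^2)/\sqrt T}\Big]=1+O_T(1/T),
\]
where the last expectation is bounded for large $T$ because $w$ is subgaussian. Therefore $\E\exp(\sum_{t<n^2}Y_t)=O_T(1)$. By Markov's inequality, $R_2\le2cL\sqrt T\log T$ with probability $1-O_T(T^{-2})$.

\paragraph{Regret from enforcing safety and from model error}
For $t\in I_s$, define
\[
 e_t=\max_{\theta,\theta'\in\Theta_s}|(\theta-\theta')^\top z_t|.
\]
This measures how much the plausible models disagree about the outcome of the control $u_t$ that was actually used. The key step is that it also bounds the distance from $u_t$ to the planned control.

\begin{lemma}\label{lem:correction}
On $E$, we have $|u_t-v_t|\le O_T(L\log T)\cdot e_t$ for all $t<n^2$.
\end{lemma}

\begin{proof}
Suppose first that $U_t\neq\emptyset$. Then
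\[
 U_t=\left[\max_{(a,b)\in\Theta_s}\frac{\DL-ax_t}{b},\ \min_{(a,b)\in\Theta_s}\frac{\DU-ax_t}{b}\right].
\]
If $v_t>u_t$, then $u_t$ is the right endpoint, so some $\theta\in\Theta_s$ has $\theta^\top z_t=\DU\ge m_t$. Consequently
\[
 b_s(v_t-u_t)=m_t-\theta_s^\top z_t\le(\theta-\theta_s)^\top z_t\le e_t.
\]
The case $v_t<u_t$ is symmetric, using $\DL\le m_t$. Thus $|u_t-v_t|\le e_t/\underline b$.

Now suppose that $U_t=\emptyset$, so that $u_t=\Cinit(x_t)$. Since $u_t\notin U_t$, some $\theta\in\Theta_s$ has $\theta^\top z_t\notin D$. By Assumption~\ref{as:init} and $x_t\in X$, the point $(\theta^*)^\top z_t$ lies inside $D$ with margin $b^*/\log T$. As $\theta^*\in\Theta_s$, it follows that $e_t\ge\underline b/\log T$. The claim holds because $|u_t-v_t|=O_T(L)$ by Lemma~\ref{lem:safe}.
\end{proof}

The sum of the $e_t$ is controlled by the usual determinant argument, given in Appendix~\ref{app:widths}.

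\begin{lemma}\label{lem:widths}
On $E$, we have $\sum_{t<n^2}e_t=O_T(\sqrt T\log^3T)$.
\end{lemma}

To bound $R_3$, note that on $E$,
\[
 |x_{t+1}-(m_t+w_t)|=\big|(\theta^*-\theta_s)^\top z_t+b_s(u_t-v_t)\big|\le e_t+\bar b\,|u_t-v_t|.
\]
The quantities $u_t$, $v_t$, $x_{t+1}$ and $m_t+w_t$ all have magnitude $O_T(L)$ on $E$. Lemmas~\ref{lem:lip} and~\ref{lem:correction} therefore give
\[
 |\Delta_t|\le O_T(L)\cdot\big(e_t+|u_t-v_t|\big)\le O_T(\log^5T)\cdot e_t.
\]
By Lemma~\ref{lem:widths}, $R_3\le O_T(\sqrt T\log^8T)$ on $E$.

\paragraph{Combining regret terms}
With probability $1-O_T(T^{-2})$, the event $E$ and the bound on $R_2$ both hold. The algorithm is then safe by Lemma~\ref{lem:safe}, and each of the four terms in \eqref{eq:decomp} is at most $O_T(\sqrt T\log^8T)$. This proves Theorem~\ref{thm:main}. \qed

\section{Discussion}

\citet{schiffer2024} close by asking whether $\tilde O_T(\sqrt T)$ regret, or even $\tilde O_T(T^{2/3})$ regret, is attainable against the best of all safe controllers. Theorem~\ref{thm:main} shows that it is. It also shows that the extra exploration supplied by large noise is not needed for this rate. Their bound on the parameter error and their analysis of certainty equivalence remain separate results, and we do not reprove them.

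As in their paper, the guarantee concerns regret and not running time. Algorithm~\ref{alg} assumes that the scalar recursion \eqref{eq:bellman} and the minimization over the planar set $\Theta_s$ are solved exactly. We have not tried to optimize the power of $\log T$.

Finally, Lemma~\ref{lem:lip} relies on every point of $D$ being reachable in expectation, in one step, from every position. This can fail when the controls are constrained, or in higher dimensions when there are fewer controls than states. Those settings would need another way to bound the variation of the value function.

\appendix

\section{Uncertainty Bounds}

\subsection{Proof of Lemma~\ref{lem:confidence}}\label{app:confidence}

We use the method of mixtures, as in \citet{abbasi2011improved}. Fix $s$, and write $G=G_s$ and $N=\alpha^{-1}\sum_{t<sn}z_tw_t$. For fixed $\lambda\in\R^2$, Assumption~\ref{as:spec} shows that $\exp\big(\lambda^\top z_tw_t/\alpha-(\lambda^\top z_t)^2/2\big)$ has conditional mean at most $1$ given $\mathcal F_t$. Multiplying over $t<sn$ gives
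\[
 \E\exp\Big(\lambda^\top N-\tfrac12\lambda^\top(G-I)\lambda\Big)\le1.
\]
Integrate over $\lambda$ against the standard Gaussian density on $\R^2$ and complete the square:
\[
 \E\Big[(\det G)^{-1/2}\exp\big(\tfrac12\norm{N}_{G^{-1}}^2\big)\Big]\le1.
\]
By Markov's inequality, $\norm{N}_{G^{-1}}^2\le\log\det G+6\log T$ with probability at least $1-T^{-3}$. We have $\hat\theta_s-\theta^*=G^{-1}(\alpha N-\theta^*)$ and $G\succeq I$, so on that event
\[
 \norm{\hat\theta_s-\theta^*}_G\le\alpha\norm{N}_{G^{-1}}+\norm{\theta^*}_2\le\beta_s,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:widths}}\label{app:widths}

On $E$ we have $\norm{z_t}_2=O_T(L)$. Hence $\log\det G_s=O_T(\log T)$ and $\beta_s^2=O_T(\log T)$ for all $s\le n$. Let
\[
 M_s=\sum_{t\in I_s}G_s^{-1/2}z_tz_t^\top G_s^{-1/2},\qquad
 y_s=\operatorname{tr}M_s=\sum_{t\in I_s}\norm{z_t}_{G_s^{-1}}^2.
\]
Since $M_s$ is positive semidefinite, $\det G_{s+1}/\det G_s=\det(I+M_s)\ge1+y_s$. Using $\min(1,y)\le\log_2(1+y)$ for $y\ge0$ and $G_0=I$, we obtain
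\begin{equation}\label{eq:potential}
 \sum_{s<n}\min(1,y_s)\le\log_2\det G_n=O_T(\log T).
\end{equation}

By \eqref{eq:potential}, only $O_T(\log T)$ rounds have $y_s>1$. Since $e_t\le\operatorname{diam}(\Theta)\norm{z_t}_2=O_T(L)$, these rounds contribute $O_T(nL\log T)=O_T(\sqrt T\log^3T)$ to $\sum_te_t$.

In the remaining rounds we use $e_t\le2\beta_s\norm{z_t}_{G_s^{-1}}$, which follows from the definition of $\Theta_s$. By \eqref{eq:potential}, the sum of $e_t^2$ over these rounds is at most $\sum_{s:\,y_s\le1}4\beta_s^2y_s=O_T(\log^2T)$. By the Cauchy--Schwarz inequality, they contribute $O_T(\sqrt T\log T)$ to $\sum_te_t$. \qed

\end{document}
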